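# A fourth-root law for distributed lasso solvers of the shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Taghvaei and Georgiou write the shortest path problem as a lasso and propose to solve it by ADMM, which alternates local updates with a shifted Laplacian solve. We ask how few iterations any distributed method can take if these solves are free. Messages have logarithmic length, each round allows one global sum, solves have inverse-polynomial error, and weights are polynomially bounded integers. For a fixed relative accuracy on graphs with $m$ edges, the answer is $m^{1/4\pm o(1)}$. If each solve may rescale the conductances by factors between $1$ and $\kappa\le m$, it is $(m/\kappa)^{1/4}m^{\pm o(1)}$. The lower bound holds for randomized methods, on unweighted graphs, and under any warm start computed before a batch of edge deletions. The matching method returns the distance and a fractional solution. On graphs of bounded degree it uses scalar shifts, as ADMM does. In general it uses shifts proportional to the degrees.

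## 1. Introduction

The distance between two vertices of a graph is the least $\ell_1$-cost of a unit flow between them. Dong, Taghvaei and Georgiou [1] relax this linear program to a lasso and relate its solution path to the bi-directional Dijkstra algorithm. For large graphs they recommend the Alternating Direction Method of Multipliers (ADMM) [2] and an inexact variant, because these can be distributed and warm-started. They quote an $O(1/\varepsilon)$ iteration bound without tracking its dependence on the graph, and they observe fewer than 40 iterations on a graph with 17,291 edges.

An iteration consists of local updates and one linear system in a shifted Laplacian. That system couples all the vertices, so a long path does not by itself force many iterations. One might hope that adaptive penalties, momentum, randomization or a good warm start would make the count nearly independent of the size of the graph.

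Our first result rules this out for methods that use short messages and tolerate small errors in the solves. We allow arbitrary local computation and charge one round for an entire solve. Approximating the distance within a factor $1+\varepsilon$ still takes
$$\min\{m^{1/4}\varepsilon^{-1/2},\ m^{1/2}\}$$
rounds, up to logarithmic factors (Theorem 4). The hard graphs contain paths that are far apart in distance and close together electrically.

Our second result shows that the exponent $1/4$ is exact for fixed $\varepsilon$ (Theorems 10 and 11). The matching method uses the solves to carry messages across many clusters at once. Both results extend to solves with rescaled conductances, which arise from edge-dependent penalties and reweighted least squares. For fixed $\varepsilon$, a range of $m^{1-o(1)}$ for the rescaling is necessary and sufficient to finish in $m^{o(1)}$ rounds.

The closest earlier work concerns distributed computation without solves. There, approximate distances in an $n$-vertex network of small hop-diameter take $\tilde\Theta(\sqrt n)$ rounds [4, 5, 6]. This does not bound the number of iterations, since a single Laplacian solve can itself require $\tilde\Omega(\sqrt n)$ rounds [7]. Indeed, our upper bound falls below $\sqrt n$ on sparse graphs. Nearly tight bounds are also known for the number of matrix–vector products needed to solve matrix games [8, 9], but they concern deterministic algorithms and general matrices. We know of no earlier bound for arbitrary distributed shortest path methods with free solves.

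Several of our tools are borrowed. The parallel paths and the two-party simulation come from Peleg and Rubinovich [3] and Das Sarma et al. [4]; we add the coupling between the paths and the simulation of a solve. The decay estimates are of the kinds found in [13, 14]. Section 5 adapts Sherman's preconditioned descent [10] and the cluster hierarchies of [6, 19], using the random shifts of [11, 12]. The new step in the upper bound is Proposition 7. Its energy argument recalls Christiano et al. [15], and its separate treatment of large clusters follows Kutten and Peleg [16].

Section 2 fixes notation and the model. Section 3 proves the lower bound. Section 4 shows how to communicate through solves, and Section 5 derives the matching method and the main result. Two proofs are deferred to the appendices.

## 2. Preliminaries

### 2.1 Graph notation and the lasso

Graphs are simple, connected and undirected, with $n$ vertices and at most $m$ edges. The weights $w_e$ are integers in $[1,m^c]$, for a constant $c\ge1$. We write $d(u,v)$ for the distance, and $d=d(s,t)$ for the distance between the terminals $s\ne t$.

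Let $D$ be the incidence matrix, $W=\operatorname{diag}(w)$, $Q=DW^{-1}$ and $y=\mathbf 1_s-\mathbf 1_t$. For a vector $b$ whose entries sum to zero, linear programming duality gives
$$\|b\|_*:=\min\{\|\beta\|_1: Q\beta=b\}=\max\{b^Tu:\|Q^Tu\|_\infty\le1\}.$$
The constraint on $u$ says that $u$ is 1-Lipschitz. In particular $\|y\|_*=d$. The lasso of [1] minimizes
$$J_\lambda(\beta)=\tfrac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1. \tag{1}$$
The matrix $QQ^T$ is the Laplacian with conductances $w_e^{-2}$.

### 2.2 Distributed methods with free solves

Fix a word length $B\ge\log_2m$ and an integer $\kappa\in[1,m]$. Each vertex has a distinct identifier of $O(\log m)$ bits. It knows $m$, its incident edges and their weights, and whether it is $s$ or $t$. Local computation is unrestricted, and shared randomness is allowed. In one *round*, a *method* may perform each of the following operations once.

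1. **Exchange.** Every vertex sends $B$ bits to each neighbor.
2. **Global operation.** Every vertex supplies a $B$-bit integer, and all vertices learn the sum and the maximum.
3. **Solve.** Every edge is given a multiplier $\gamma_e\in[1,\kappa]$, known to both its ends. Every vertex chooses a shift $\rho_v\in[2^{-B},2^B]$ and a number $b_v\in[-2^B,2^B]$. Vertex $v$ then learns $x_v$ up to an error of at most $2^{-B}$, where
$$Ax=b,\qquad A=Q\operatorname{diag}(\gamma)Q^T+\operatorname{diag}(\rho). \tag{2}$$

Our lower bound holds even when the errors are independent and uniform on $[-2^{-B},2^{-B}]$. Our upper bound holds for arbitrary errors in that interval.

A *$(1+\varepsilon)$-estimate* is a number in $[d,(1+\varepsilon)d]$, output at $s$. When a method outputs a vector $\beta$, each entry is held by the ends of its edge.

**Remark 1 (Relation to ADMM).** An iteration of the solvers in [1, Section 6.1] forms a vector $h$ on the edges, solves $(QQ^T+\rho I)\eta=Qh$, sets $\beta=(h-Q^T\eta)/\rho$, and makes coordinatewise updates. The stopping test uses a few sums. At $B$-bit precision this takes $O(1)$ rounds, with $\kappa=1$ and a scalar shift. Over-relaxation, momentum and adaptive choices of $\lambda$ and $\rho$ fit the same pattern. Edge-dependent penalties within a ratio $\kappa$ produce the multipliers in (2), and weights on the residuals in (1) produce unequal shifts.

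## 3. The lower bound

### 3.1 A family of graphs

Let $N,K\ge2$ be integers. A *gadget of scale $q$* is a connected graph with $N$ distinguished vertices called *ports*, and one more called the *hub*, such that:

- distinct ports are at distance at least $2Kq$;
- every function $z$ that vanishes at the hub satisfies
$$\sum_{e=uv}\frac{(z_u-z_v)^2}{w_e^2}\ \ge\ \frac{\kappa}{q^2}\sum_{\text{ports }a}z_a^2. \tag{3}$$

**Lemma 1 (Two gadgets).** *There are gadgets with at most $12\kappa NK^2$ edges of each of the following kinds:*

*(i) unweighted, with $q=1$;*

*(ii) of maximum degree three, with ports of degree one, weights in $\{1,Kq\}$, and $q=6\kappa NK$.*

*Proof.* (i) Join each port to the hub by $\kappa K$ internally disjoint paths of $K$ edges. Each path from $a$ contributes at least $z_a^2/K$ to the left side of (3).

(ii) Put $P=4\kappa K^2$. Attach to each port a path of $P$ new vertices, and to the hub a path of $NP$ new vertices, all with unit edges. Match the $NP$ new vertices at the ports to those at the hub, by edges of weight $Kq$. A path between two ports uses at least two matching edges.

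Let $\mathcal E$ be the left side of (3). A matching edge $uv$ belonging to port $a$ lies on a path from $a$ to the hub that otherwise has at most $2NP$ unit edges. By Cauchy–Schwarz,
$$z_a^2\le2(z_u-z_v)^2+4NP\,\mathcal E.$$
Average over the $P$ matching edges of $a$ and sum over $a$. This gives
$$\sum_a z_a^2\le\Big(\frac{2K^2q^2}{P}+4N^2P\Big)\mathcal E=\Big(\frac12+\frac49\Big)\frac{q^2}{\kappa}\,\mathcal E.\qquad\square$$

Take $N$ disjoint paths, called *rails*. Rail $a$ has vertices $(a,0),\dots,(a,N)$ and edges of weight $q$. For each $i$, attach a copy of the gadget with ports $(1,i),\dots,(N,i)$, and call this copy *layer $i$*.

Given nonempty sets $X,Y\subseteq\{1,\dots,N\}$, add $s$ to layer $0$ and connect it to the vertices $(a,0)$ with $a\in X$. In case (i), use a star of unit edges. In case (ii), use a path of unit edges that starts at $s$ and runs through these vertices. In the same way, add $t$ to layer $N$ and connect it to the vertices $(a,N)$ with $a\in Y$.

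The resulting graph $G(X,Y)$ has at most $20\kappa N^2K^2$ edges, and we assume that this number is at most $m$. In case (ii) its degrees are at most four and its weights are at most $m$.

**Lemma 2 (Distance gap).** *If $X\cap Y\neq\emptyset$, then $d\le(N+2)q$. Otherwise $d\ge(N+2K)q$.*

*Proof.* In the first case follow a common rail; each of its ends is within $q$ of a terminal. In the second case, a path from $s$ to $t$ uses at least $N$ rail edges. It must also pass from a rail in $X$ to a rail outside $X$, which it can do only through a gadget. $\square$

### 3.2 Simulation by two players

Once the values at the hubs are fixed, inequality (3) makes the influence of one layer on another decay exponentially with their separation. A solve therefore carries only a few numbers from one end of the graph to the other, although there are $N$ rails. The next proposition, proved in Appendix A, makes this precise.

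**Proposition 3 (Simulation).** *There is an absolute constant $C$ with the following property. Suppose that a method runs for $T\le N/(CB)$ rounds on $G(X,Y)$, with independent uniform solver errors. Let Alice know $X$, let Bob know $Y$, and let them share randomness. After they exchange $O(TB^3)$ bits, Alice can sample the output of the method up to total variation distance $1/100$.*

We use the following theorem [17, 18]. A two-party protocol with shared randomness that decides whether two subsets of $\{1,\dots,N\}$ intersect, and is correct with probability at least $0.6$ on every input, exchanges $\Omega(N)$ bits. Excluding empty sets changes the cost by $O(1)$ bits.

**Theorem 4 (Lower bound).** *There is an absolute constant $c_0>0$ such that the following holds for all $\varepsilon>0$. A method in the model of Section 2.2 that returns a $(1+\varepsilon)$-estimate with probability at least $2/3$ on every unweighted graph with at most $m$ edges needs, in the worst case, at least*
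$$\left\lfloor\frac{c_0}{B^3}\min\Big\{\Big(\frac m{\kappa\varepsilon^2}\Big)^{1/4},\ \Big(\frac m\kappa\Big)^{1/2}\Big\}\right\rfloor$$
*rounds. The same holds for graphs of maximum degree four with weights at most $m$.*

*Proof.* Let $N$ be the integer part of $1/30$ times the displayed minimum. We may assume that $N$ is large, since otherwise the bound is zero for small $c_0$. Put $K=\lceil\varepsilon N\rceil+2$. Then
$$20\kappa N^2K^2\le40\kappa\varepsilon^2N^4+360\kappa N^2\le m,\qquad N+2K>(1+\varepsilon)(N+2).$$
By Lemma 2, a $(1+\varepsilon)$-estimate on $G(X,Y)$ decides whether $X$ and $Y$ intersect. If the method uses $T$ rounds, then either $T>N/(CB)$, or Proposition 3 applies and $TB^3=\Omega(N)$. $\square$

The bound also applies to marking a path of length at most $(1+\varepsilon)d$, since the players can add up its weights with $O(B)$ further bits.

**Remark 2 (Warm starts).** In case (i), $G(X,Y)$ arises from the fixed graph with $X=Y=\{1,\dots,N\}$ by deleting fewer than $2N$ edges at the terminals. Both players know the fixed graph. The proof is therefore unchanged if every vertex starts with arbitrary information about it, such as its primal and dual lasso solutions, all its distances, or a factorization of its Laplacian.

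## 4. Communication through solves

From now on $m$ is large, and $B$ is a sufficiently large constant multiple of $\log m$. A quantity is *negligible* if a choice of constants makes it smaller than any prescribed power of $1/m$.

Fix numbers $\mu_v$ with $\deg v\le\mu_v\le m$, and put $M=\sum_v\mu_v$. All our shifts will be proportional to $\mu$. The choice $\mu_v=\deg v$ gives $M\le2m$. Taking every $\mu_v$ equal to the maximum degree gives scalar shifts.

Let $1\le r\le\ell\le m^{O(1)}$. A family of vertex sets, called *parts*, is *$(\ell,r)$-separated* if each part induces a connected subgraph of diameter at most $\ell$, and distinct parts are at distance at least $r$. Each part contains a *center*, whose identifier is known to all its vertices and serves as its name.

### 4.1 Isolating the parts

Put $\sigma=r/(C_1\ln m)$, for a large constant $C_1$. An edge is *internal* if its ends lie in the same part. It is *long* if it is not internal and $w_e>\sigma$. In (2), choose
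$$\gamma_e=\kappa\ \text{ on internal edges},\qquad\gamma_e=1\ \text{ on other edges},\qquad\rho_v=2\mu_v/\sigma^2.$$
Let $A_0$ be $A$ with the contributions of the long edges removed, and write $\mathcal E(z)=z^TA_0z$. The matrix $A_0$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $A_0^{-1}$ is entrywise nonnegative.

**Lemma 5 (Screening).** *For polynomially bounded $b$, the vector $A_0^{-1}b$ can be computed with negligible error in $O(\log m)$ rounds. If $a$ and $a'$ lie in different parts, then $(A_0^{-1})_{aa'}\le\sigma^2m^{-C_1}$.*

*Proof.* Long edges have conductance below $\sigma^{-2}$, so $0\preceq A-A_0\preceq\operatorname{diag}(\rho)\preceq A_0$. The iteration
$$x\leftarrow A^{-1}\big(b+(A-A_0)x\big)$$
therefore contracts toward $A_0^{-1}b$ by a factor $1/2$ in the $A$-norm. Each step needs an exchange and a solve. The spectrum of $A$ lies between $m^{-O(1)}$ and $m^{O(1)}$, so the accumulated errors are negligible.

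For the second claim, let $\mathcal C$ be the part containing $a$, and put
$$x=A_0^{-1}\mathbf 1_{a'},\qquad\eta_v=e^{-\min\{d(v,\mathcal C),r\}/\sigma},\qquad z_v=\eta_vx_v.$$
Expanding edge by edge gives
$$\mathcal E(z)=\sum_v\eta_v^2x_v(A_0x)_v+\sum_{e=uv\text{ not long}}\frac{\gamma_e}{w_e^2}(\eta_u-\eta_v)^2x_ux_v.$$
The first sum equals $m^{-C_1}z_{a'}$. Internal edges contribute nothing to the second, because $\eta$ is constant on each part. The remaining edges have $w_e\le\sigma$, and hence $(\eta_u-\eta_v)^2\le2\eta_u\eta_vw_e^2/\sigma^2$. So the second sum is at most $\sigma^{-2}\sum_v\mu_vz_v^2$.

Since $\mathcal E(z)\ge2\sigma^{-2}\sum_v\mu_vz_v^2$, we obtain $\|z\|_2^2\le\sigma^2m^{-C_1}\|z\|_2$. The claim follows from $x_a=z_a$. $\square$

### 4.2 Flooding and aggregation

The diagonal entries of $A_0$ are at most $\Gamma=\kappa m+2m/\sigma^2$. Put $\theta=1/(4\Gamma)$. The product $\sigma^2\Gamma$ is bounded by a power of $m$ that does not depend on $C_1$. By Lemma 5, entries of $A_0^{-1}$ between different parts are therefore negligible even after division by $\theta$.

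Suppose that a set $S$ of vertices in the parts is *informed*. A *flooding step* has two halves.

1. Compute $x=A_0^{-1}\mathbf 1_S$, with error negligible compared with $\theta$. A vertex of a part becomes informed if its computed value is at least $\theta$.
2. Every informed vertex informs its neighbors in the same part.

A part with no informed vertex never acquires one. Call a part *unfinished* if it has both informed and uninformed vertices.

**Lemma 6 (Flooding).** *After $T$ flooding steps, at most $24M\ell^2/(\kappa\sigma^2T^3)$ parts are unfinished.*

*Proof.* Let $\mathcal C$ be unfinished. Choose a simple path in $\mathcal C$, of length at most $\ell$, from an initially informed vertex to one that is still uninformed. Let $v_j$ be the last vertex of this path that is informed after $j$ steps. Because of the second half-step, $v_{j+1}$ lies strictly beyond $v_j$. Let $\ell_j$ be the length of the subpath between them.

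Let $\phi_j$ minimize $\mathcal E$ among functions equal to $1$ on $F_j=\{v_0,\dots,v_j\}$. Then $\phi_j\ge0$, so $A_0\phi_j$ is at most $\Gamma$ on $F_j$, and it vanishes elsewhere. If $S$ is the informed set after $j$ steps, it follows that
$$\phi_j\le\Gamma A_0^{-1}\mathbf 1_S.$$
Consequently $\phi_j(v_{j+1})<1/2$ for $j<T$. Otherwise $v_{j+1}$ would be informed after the first half of step $j+1$, and its successor after the second half.

The difference $\phi_{j+1}-\phi_j$ vanishes on $F_j$, so it is $A_0$-orthogonal to $\phi_j$. It rises from $0$ at $v_j$ to more than $1/2$ at $v_{j+1}$, so its slope on some internal edge is at least $1/(2\ell_j)$. Thus
$$\mathcal E(\phi_{j+1})-\mathcal E(\phi_j)=\mathcal E(\phi_{j+1}-\phi_j)\ge\frac\kappa{4\ell_j^2}.$$
Summing over $j<T$, and using $\sum_j\ell_j\le\ell$ and convexity, we get $\mathcal E(\phi_T)\ge\kappa T^3/(4\ell^2)$.

Now compare $\phi_T$ with the function $(1-2d(\cdot,\mathcal C)/r)_+$. This function equals $1$ on $\mathcal C$, is constant across internal edges, and is supported on $U=\{v:d(v,\mathcal C)<r/2\}$. Hence
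$$\frac{\kappa T^3}{4\ell^2}\le\mathcal E(\phi_T)\le\Big(\frac4{r^2}+\frac2{\sigma^2}\Big)\sum_{v\in U}\mu_v\le\frac6{\sigma^2}\sum_{v\in U}\mu_v.$$
The sets $U$ of different parts are disjoint, which gives the bound. $\square$

**Proposition 7 (Aggregation).** *Let each vertex of an $(\ell,r)$-separated family hold a number of $O(\log m)$ bits. In*
$$\Big(1+\frac{M\ell^2}{\kappa r^2}\Big)^{1/4}(\log m)^{O(1)}$$
*rounds, every such vertex can learn the maximum over its part exactly, and the sum over its part with negligible error. The procedure is deterministic.*

*Proof.* We first compute the OR of one bit per vertex. Inform the vertices whose bit is $1$, and flood for
$$T=\big\lceil\big(24M\ell^2/(\kappa\sigma^2)\big)^{1/4}\big\rceil$$
steps. By Lemma 6, at most $T$ parts are unfinished. Each has an internal edge with exactly one informed end, so one of its vertices knows that it is unfinished. The names of these parts are announced one at a time by global maxima, which completes the OR. A maximum is found bit by bit, with $O(\log m)$ ORs.

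For sums, flood from the centers and record the steps. The unfinished parts are announced and summed one at a time by global operations. In the other parts, move the values back through the recorded half-steps in reverse order:

- A vertex that was first informed by a neighbor passes its current value to that neighbor.
- The vertices $v$ that were first informed through $x=A_0^{-1}\mathbf 1_S$ give up their current values $t_v$ and set $b_v=t_v/x_v$. All other entries of $b$ are zero. Each $u\in S$ adds $(A_0^{-1}b)_u$ to its value.

In the second case, $v$ distributes its value over $S$ in the proportions $(A_0^{-1})_{uv}/x_v$. These are nonnegative, and they sum to one by symmetry. Since $x_v\ge\theta/2$, the proportion that leaves the part of $v$ is negligible. Neither operation increases the $\ell_1$-norm of the values, so the total error over all steps is negligible too.

At the end each center holds the sum of its part, and distributes it by a maximum. $\square$

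## 5. A matching method

Put
$$L=\exp\big(\sqrt{\ln m}\,\ln\ln m\big)=m^{o(1)},\qquad T_0=(1+M/\kappa)^{1/4}.$$

### 5.1 Preconditioning and descent

Aggregation on separated parts suffices to build a preconditioner. The proof is in Appendix B.

**Proposition 8 (Embedding).** *With probability at least $1-1/m$, the vertices can construct in $T_0L^{O(1)}$ rounds a matrix $\Phi$ with polynomially bounded entries such that, for a known $\alpha=L^{O(1)}$:*

*(i) $\|b\|_*\le\|\Phi b\|_1$ whenever the entries of $b$ sum to zero;*

*(ii) every column of $\Phi Q$ has $\ell_1$-norm at most $\alpha$;*

*(iii) for polynomially bounded $b$, they can compute in $T_0L^{O(1)}$ rounds a vector $z$ negligibly far from $\Phi b$, together with $\|z\|_1$ and $\Phi^T\operatorname{sign}(z)$.*

The next lemma is a form of Sherman's descent [10].

**Lemma 9 (Descent).** *Let $m^{-2}\le\epsilon\le1/10$, and let $R_0=m^{-c'}$ for a constant $c'>0$. Given $\Phi$ and a polynomially bounded $b$ with zero sum, the vertices can find in $\epsilon^{-3}T_0L^{O(1)}$ rounds a number $R\le(1+\epsilon)\|b\|_*+R_0$ and a vector $\beta$ with*
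$$\|\beta\|_1\le R,\qquad\|b-Q\beta\|_*\le\epsilon R.$$

*Proof.* Try $R=R_0(1+\epsilon)^j$ for $j=0,1,\dots$. For each $R$, start from $u=0$ and consider
$$F(u)=f(Q^Tu)-\frac{b^Tu}{R},\qquad f(\zeta)=\ln\sum_e\big(e^{\zeta_e}+e^{-\zeta_e}\big).$$
The vector $p=\nabla f(Q^Tu)$ has $\|p\|_1\le1$. An exchange and two global operations give a rounded copy of it, with negligible error and norm at most one.

Put $\nu=b/R-Qp=-\nabla F(u)$. By Proposition 8(iii), compute $z$ with $\|z-\Phi\nu\|_1\le\epsilon/4$, where the bound holds both for $p$ and for its rounded copy. If $\|z\|_1\le3\epsilon/4$, return $R$ times the rounded copy. Proposition 8(i) shows that it satisfies the two displayed inequalities.

Otherwise $\varphi=\Phi^T\operatorname{sign}(z)$ satisfies $\nu^T\varphi\ge\epsilon/2$ and $\|Q^T\varphi\|_\infty\le\alpha$. The second derivative of $f$ in a direction $\zeta$ is at most $\|\zeta\|_\infty^2$. So the step $u\leftarrow u+\epsilon\varphi/(2\alpha^2)$ lowers $F$ by at least $\epsilon^2/(8\alpha^2)$. Repeat, and pass to the next $R$ after more than $8\alpha^2\epsilon^{-2}\ln(2m)$ steps.

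If $R\ge\|b\|_*$, then $F(u)\ge\|Q^Tu\|_\infty-b^Tu/R\ge0$ for all $u$, while $F(0)\le\ln(2m)$. The procedure therefore returns no later than the first such $R$. It tries $O(\epsilon^{-1}\log m)$ values of $R$. $\square$

**Theorem 10 (Upper bound).** *Let $1/m\le\varepsilon\le1$, and let $c'\ge2$ be constant. For a suitable $B=O(\log m)$, there is a method that runs in*
$$\varepsilon^{-3}(1+M/\kappa)^{1/4}L^{O(1)}$$
*rounds and, with probability at least $1-1/m$, returns a $(1+\varepsilon)$-estimate and a vector $\beta$ with*
$$\|\beta\|_1\le(1+\varepsilon)d,\qquad\|y-Q\beta\|_2\le2m^{-c'}.$$
*All its shifts are proportional to $\mu$. For $\kappa=1$ it solves systems in only $O(\sqrt{\log m})$ matrices, each of the form $QQ^T+\rho\operatorname{diag}(\mu)$ with a scalar $\rho$ independent of $s$ and $t$.*

*Proof.* Apply Lemma 9 with $\epsilon=\varepsilon/10$ to $y$, then to the residual, and so on. After $j$ applications the residual has $\|\cdot\|_*$-norm at most $(2\epsilon)^jd+R_0/2$. After $O(\log m)$ applications, the sum $\beta$ of the returned vectors satisfies
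$$\|y-Q\beta\|_*\le R_0,\qquad\|\beta\|_1\le\frac{1+\epsilon}{1-2\epsilon}\,d+O(R_0\log m)\le(1+\varepsilon/2)d.$$
The columns of $Q$ have $\ell_1$-norm at most $2$, so $\|y-Q\beta\|_2\le2R_0$. Also $d\le\|\beta\|_1+R_0$, so a global sum gives the estimate.

For $\kappa=1$, the matrix in Section 4 depends only on $r$, and Appendix B uses $O(\sqrt{\log m})$ fixed values of $r$. $\square$

### 5.2 Main result

**Theorem 11 (Fourth-root law).** *Fix $\varepsilon\in(0,1]$ and $c\ge1$, and let $B$ be a sufficiently large constant multiple of $\log m$. In the model of Section 2.2, consider either of the following tasks:*

*(a) return a $(1+\varepsilon)$-estimate of the distance;*

*(b) minimize the lasso objective (1), with $\lambda=m^{-c-3}$, to within a factor $1+\varepsilon$.*

*Uniformly for $1\le\kappa\le m$, the least worst-case number of rounds that gives success probability at least $2/3$ is*
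$$(m/\kappa)^{1/4}\,m^{\pm o(1)}.$$
*The same holds when the degrees are bounded by any constant that is at least four and only scalar shifts are allowed.*

*Proof.* For (a), combine Theorems 4 and 10. Take $\mu_v=\deg v$ in general, and take $\mu_v$ to be the maximum degree in the bounded-degree case. In both cases $M=O(m)$.

For (b), let $u=\min\{d(\cdot,t),d\}$. For every $\beta$,
$$J_\lambda(\beta)\ge\lambda u^T(y-Q\beta)-\tfrac12\lambda^2\|u\|_2^2+\lambda u^TQ\beta\ge\lambda d\,(1-\lambda nd/2)\ge\lambda d\,(1-1/m).$$
A shortest path has objective $\lambda d$. So the vector of Theorem 10, computed with accuracy $\varepsilon/2$ and $c'=c+3$, solves (b) for large $m$.

Conversely, given a solution of (b), the vertices can evaluate $J_\lambda(\beta)/\lambda$ with negligible error in $O(1)$ rounds. After a rescaling by $1+O(1/m)$ this is a $(1+2\varepsilon)$-estimate, and Theorem 4 applies. $\square$

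## 6. Concluding remarks

At fixed accuracy, free solves reduce the worst-case number of rounds on sparse graphs from about $m^{1/2}$ to about $m^{1/4}$. Within the model, no choice of updates or warm start reduces it further. A further reduction requires conductances that vary over a polynomial range. These are asymptotic worst-case statements, and they do not conflict with the small iteration counts observed in [1].

Three questions remain open here. The two bounds do not match in their dependence on $\varepsilon$. With scalar shifts and large degrees, the upper bound has $n$ times the maximum degree in place of $m$. Finally, our method returns a fractional solution, and we have not shown how to round it to a path in the same number of rounds.

## Appendix A. Proof of Proposition 3

**Reduction to the hubs.** Consider one system $Ax=b$. Let $H$ be the set of hubs, indexed by their layers, and let $U$ be the set of all other vertices. Write $A_{UU}=\Lambda-E$, where $\Lambda$ is block diagonal with one block per layer and $E$ holds the conductances of the rail edges.

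For a rail vertex $v$, let $\omega_v\le2\kappa/q^2$ be the total conductance of its rail edges. Extend any $z\in\mathbb R^U$ by zero on $H$. All multipliers are at least one, so (3) gives
$$z^T\Lambda z\ \ge\sum_{v\text{ on a rail}}\Big(\omega_v+\frac\kappa{q^2}\Big)z_v^2\ \ge\ \frac32\sum_{v\text{ on a rail}}\omega_vz_v^2\ \ge\ \frac32\,|z^TEz|.$$
Thus $\|\Lambda^{-1/2}E\Lambda^{-1/2}\|\le2/3$. Since $\Lambda\succeq2^{-B}I$, the truncated series
$$Z=\sum_{j=0}^{\Delta}(\Lambda^{-1}E)^j\Lambda^{-1}\qquad\text{satisfies}\qquad\|Z-A_{UU}^{-1}\|\le2^{B+1}(2/3)^{\Delta}.$$
We will take $\Delta$ to be a large constant multiple of $B$.

The players approximate $x$ by solving
$$S\tilde x_H=f,\qquad S=A_{HH}-A_{HU}ZA_{UH},\qquad f=b_H-A_{HU}Zb_U,$$
and then setting
$$\tilde x_U=Z(b_U-A_{UH}\tilde x_H). \tag{4}$$
The matrix $E$ joins only consecutive layers, and a hub has neighbors only in its own layer. Therefore $S_{ij}=0$ for $|i-j|>\Delta$. Moreover, row $i$ of $(S,f)$ is determined by the states of the vertices in layers within $\Delta$ of $i$. Layer $i$ of (4) is determined by those states and the hub values in the same layers.

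**The protocol.** The players maintain an integer $p$. Alice knows the states in all layers $i\le N-p$, Bob knows those in all layers $i\ge p$, and they agree on the overlap. Initially $p=1$, and each round increases $p$ by $2\Delta$.

Choose $C$ so that $T\le N/(8\Delta)$. Then $p\le N/2$ throughout. At the start of every round, the interval $I=[p+\Delta,\,N-p-\Delta]$ has at least $\Delta$ elements. Let $I_-$ and $I_+$ be the sets of indices to its left and right. No entry of $S$ joins $I_-$ to $I_+$.

Alice knows the rows of $(S,f)$ in $I_-\cup I$, and Bob knows those in $I\cup I_+$. Alice eliminates the unknowns in $I_-$ and sends
$$S_{II_-}S_{I_-I_-}^{-1}S_{I_-I}\qquad\text{and}\qquad S_{II_-}S_{I_-I_-}^{-1}f_{I_-}.$$
These are supported on the first $\Delta$ indices of $I$. They consist of at most $\Delta^2+\Delta$ numbers, which she rounds to $O(B)$ bits each. Bob does the same for $I_+$.

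Both players use the two rounded messages to solve the same reduced system for $\tilde x_I$. Each then recovers the hub values on his or her own side by back-substitution, and applies (4). Alice obtains $\tilde x$ in layers $i\le N-p-2\Delta$, and Bob in layers $i\ge p+2\Delta$. On the overlap only hub values in $I$ are used, so the results agree. They add the uniform errors using shared randomness.

An exchange requires only the states of adjacent layers, so it needs no communication. For a global operation, Alice aggregates the layers $i\le N/2$, Bob aggregates the rest, and they exchange $O(B)$ bits. The invariant is thus restored at a cost of $O(B^3)$ bits per round. At the end Alice knows the state of $s$.

**The error.** The spectrum of $A$ lies in $[2^{-B},2^{O(B)}]$, and so do the spectra of its principal submatrices and their Schur complements. Also $\|b\|_2\le2^{O(B)}$.

With $A_{UU}^{-1}$ in place of $Z$ and no rounding, the calculation above is block Gaussian elimination and returns $x$. It consists of a bounded number of matrix sums, products and inversions, whose operands and results have norm at most $2^{O(B)}$. For the inversions we have
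$$\|(P+P')^{-1}-P^{-1}\|\le2\|P^{-1}\|^2\|P'\|\qquad\text{whenever}\quad\|P^{-1}\|\,\|P'\|\le\tfrac12.$$
So small errors in $Z$ and in the messages are amplified by at most $2^{O(B)}$, with an absolute constant in the exponent. Taking $\Delta$ and the number of bits to be large multiples of $B$ gives $\|\tilde x-x\|_\infty\le2^{-10B}$.

Given the same history, the true and simulated answers to a solve are uniform on cubes of side $2^{1-B}$, centered at $x$ and $\tilde x$. Their total variation distance is at most $n2^{-9B-1}$. Summing over $T\le m$ rounds, and using $n\le m+1$ and $m\le2^B$, gives at most $2^{-7B}<1/100$. $\square$

## Appendix B. Proof of Proposition 8

For large constants $C_2$ and $C_3$, put
$$h=2^{\lceil\sqrt{\log_2m}\rceil},\qquad g=\lceil C_2\ln m\rceil,\qquad r_i=\Big(\frac h{16g}\Big)^i,\qquad\ell_i=(C_3h\ln m)^i.$$
Let $k$ be the first index with $r_k\ge m^{c+1}$, so that $r_k$ is at least the diameter. Then $k=O(\sqrt{\log m})$, and $\ell_{i+1}/r_i\le L^{O(1)}$ for $i\le k$.

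We construct clusters at levels $0,\dots,k$. A cluster $a$ has a vertex set $\mathcal C_a$, a center $z_a\in\mathcal C_a$, one of $g$ colors, and a function $\psi_a\ge0$ that vanishes outside $\mathcal C_a$. Each vertex knows its clusters and its values of their functions. At level $i$ we require three properties.

- **(P1)** The clusters of each color are $(\ell_i,r_i)$-separated.
- **(P2)** The vector $\psi(v)=(\psi_a(v))_a$ has sum one, and $\|\psi(u)-\psi(v)\|_1\le2d(u,v)/r_i$.
- **(P3)** If $i\ge1$, each function of level $i$ has the form $\psi_{a'}=\sum_ap_a(a')\psi_a$, where $a$ ranges over level $i-1$. Each $p_a$ is a probability vector, and $p_a(a')>0$ implies $\mathcal C_a\subseteq\mathcal C_{a'}$.

At level $0$, take the singletons and their indicator functions, all of one color. Now suppose that level $i$ has been built. Call its clusters *old*, and write $r=r_i$ and $\ell=\ell_i$.

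**An auxiliary metric.** Give each edge the length $\lceil w_e/r\rceil$, and add a link of length one between any two vertices of a common old cluster. Let $\delta$ be the resulting metric. Then
$$\delta(u,v)\le1+3d(u,v)/r. \tag{5}$$
Indeed, by (P2), vertices at distance less than $r$ share a cluster. Cut a shortest path into pieces, each consisting of a maximal subpath of length less than $r$ and one further edge. A piece of length $x\ge r$ costs at most $2+x/r\le3x/r$. The remainder costs at most one.

**New clusters.** For each new color independently, every vertex $z$ draws an exponential variable of mean $2h$ and rounds it down to an integer $\xi_z$. Define scores and margins by
$$s_z(v)=\big(2h+\xi_z-\delta(z,v)\big)_+,\qquad f_z(v)=\Big(s_z(v)-\max_{z'\ne z}s_{z'}(v)\Big)_+.$$
The margins are 2-Lipschitz for $\delta$, and at most one of them is positive at any vertex.

For a fixed $v$, some margin is at least $2h$ with probability at least $1/e$. To see this, first omit the rounding and the positive parts, and condition on all variables except that of $z$. By the exponential tail, the probability that $z$ leads by $2h$ is at least $1/e$ times the probability that it leads. Now sum over $z$. Rounding down preserves a lead of the integer $2h$. So does taking positive parts, because the best score is at least $s_v(v)\ge2h$.

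Hence, with probability at least $1-m^{-2}$, every vertex has a margin of at least $2h$ in some color, and all $\xi_z$ are $O(h\ln m)$. We assume that this happens at every level, which has probability at least $1-1/m$.

The *core* of $z$ in a given color is $\{v:f_z(v)>h\}$. For each nonempty core, form a new cluster with center $z$ as the union of the old clusters that meet the core.

Along a $\delta$-geodesic from a core vertex to $z$, the score $s_z$ increases at unit rate, and no other score increases faster. The geodesic therefore stays in the core. Each of its links, of $\delta$-length $j$ say, is realized inside the new cluster by a path of length at most $j\ell$. So the new cluster contains $z$ and has induced diameter at most $2\ell(1+2h+\xi_z)\le\ell_{i+1}$.

Let $u$ and $v$ lie in new clusters of the same color, with centers $z\ne z'$. Then $f_z(u)>h-2$ and $f_{z'}(v)>h-2$, so $f_z(v)=0$ and $\delta(u,v)>(h-2)/2$. By (5), $d(u,v)>r(h-4)/6\ge r_{i+1}$. This proves (P1).

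**New functions.** For an old cluster $a$, define a vector $\tau_a$ indexed by the new clusters. Its entry for the cluster with a given color and center $z$ is $(f_z(z_a)-h)_+$, computed in that color. Then $\|\tau_a\|_1\ge h$. Put $p_a=\tau_a/\|\tau_a\|_1$, and define the new functions by the formula in (P3). A positive entry means that $z_a$ lies in the corresponding core, so (P3) holds.

It suffices to check (P2) on an edge $uv$. Put $x=w_{uv}/r$. If old clusters $a$ and $\bar a$ contain $u$ and $v$ respectively, then $\delta(z_a,z_{\bar a})\le3+x$. The vectors $\tau_a$ and $\tau_{\bar a}$ differ in at most two entries per color, so
$$\|p_a-p_{\bar a}\|_1\le\frac2h\|\tau_a-\tau_{\bar a}\|_1\le\frac{8g(3+x)}h.$$
At the old level, $\psi(u)-\psi(v)$ equals a number at most $\min\{1,x\}$ times a difference of two probability vectors. These are supported on clusters containing $u$ and $v$ respectively. At the new level, the difference therefore has norm at most
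$$\min\{1,x\}\,\frac{8g(3+x)}h\le\frac{32gx}h=\frac{2w_{uv}}{r_{i+1}}.$$

**Cost of a level.** For each color, a vertex needs only its two best positive scores from distinct sources, with ties broken by identifier. A source that is among the best two at $v$ is among the best two all along a geodesic to $v$. So $O(h\ln m)$ Bellman–Ford steps, keeping two sources per vertex, find these scores.

Each step uses exchanges for the edges, and two maxima per old color for the added links. A further $O(g^2)$ maxima distribute the names of the new clusters and the integer vectors $\tau_a$. The new functions are then computed locally and exactly. By Proposition 7, all levels together take $T_0L^{O(1)}$ rounds.

**The matrix.** Let $\Phi$ have a row $\ell_{i+1}\psi_a^T$ for each cluster $a$ of each level $i\le k$. Property (P2) gives (ii), with $\alpha=\sum_{i\le k}2\ell_{i+1}/r_i$.

For (iii), one aggregation per level and color tells every vertex the entries of $z$ for its clusters. A global sum over the centers gives $\|z\|_1$, and $\Phi^T\operatorname{sign}(z)$ is computed locally.

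For (i), let $u$ be 1-Lipschitz, and put $U_i=\sum_au(z_a)\,\psi_a^Tb$, where $a$ ranges over level $i$. Then $U_0=b^Tu$. For $i<k$, properties (P3) and (P1) give
$$U_i-U_{i+1}=\sum_a(\psi_a^Tb)\sum_{a'}p_a(a')\big(u(z_a)-u(z_{a'})\big)\le\ell_{i+1}\sum_a|\psi_a^Tb|.$$
At level $k$ the numbers $\psi_a^Tb$ sum to zero, and $u$ varies by at most the diameter. Hence $U_k\le\ell_{k+1}\sum_a|\psi_a^Tb|$. Adding these inequalities gives $b^Tu\le\|\Phi b\|_1$. $\square$
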